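# The Query Complexity of Estimating the Entropy of a Language Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy of a language model's output is a standard measure of its uncertainty and diversity, yet many models can be examined only by sampling from them. We ask how many queries are needed to estimate, within additive error $\varepsilon$, the entropy of an arbitrary distribution on $N$ tokens from a vocabulary of size $K$. We determine the answer up to constant factors under three forms of access. If a query completes a prefix, it is $\Theta(N^2K/(\varepsilon^2\log K))$. If a query returns next-token probabilities, it is $\Theta(N+NV/\varepsilon^2)$, where $V$ bounds the variance of the log-likelihood. If a query returns one sampled token, it is the sum of the two. We also show that conditioning on arbitrary positions replaces $K/\log K$ by $K/\log(NK)+\sqrt K$, and that this is optimal up to a factor $\log^2(N/\varepsilon)$. The upper bounds rest on an unbiased entropy estimator whose expected sample size times second moment is sublinear in $K$.

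## 1. Introduction

Organizations that deploy a language model often need to know how random its output is. Sequence entropy is used to flag unreliable predictions (Malinin and Gales 2021) and to diagnose drift in long generations (Braverman et al. 2020). It also limits which outputs can be watermarked (Christ et al. 2024).

The cost of measuring entropy depends on the interface. Open-weight models expose next-token probabilities. Closed models may return only a sampled token or a sampled completion. Infilling models allow conditioning on arbitrary positions. Our research question is how many queries each interface requires when the next-token distribution may depend on the whole history.

Three streams of work bear on this question. Minimax theory settles the case of one token. Distribution testing with conditional samples gives polynomial algorithms for long sequences. Simulation methods remove the bias of nested estimators.

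**The research gap.** To our knowledge, the query complexity was not known for any of these interfaces. For a fixed vocabulary, the divergence estimator of Blanca et al. (2023) gives about $N^4/\varepsilon^4$ conditional queries. Applying the waiting-time estimator of Montgomery-Smith and Schürmann (2014) at a random position gives $O(N^2K\log^2K/\varepsilon^2)$. For one token, however, the optimal cost is $\Theta(K/(\varepsilon\log K)+\log^2K/\varepsilon^2)$, in which $K$ multiplies only $1/\varepsilon$. It was therefore unclear whether $K$ must multiply $N^2/\varepsilon^2$, and whether the saving of $\log K$ survives.

**Example 1 (two kinds of prefixes).** Suppose each prefix has a next-token distribution of one of two kinds. The kinds differ in entropy by a constant, and telling them apart takes about $K/\log K$ samples. To estimate the entropy within $\varepsilon$, we must learn the proportion of each kind within about $\varepsilon/N$. This suggests classifying $N^2/\varepsilon^2$ prefixes at full price. A proof must also rule out pooling weak evidence across prefixes, and must account for the $N$ prefixes visited by a single completion.

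**Main contributions.** The table gives our results under the parameter ranges of Section 3.

| Query | What it returns | Query complexity |
|---|---|---|
| Logit | next-token probabilities | $\Theta\big(N+\frac{NV}{\varepsilon^2}\big)$ |
| Token | one sampled token | $\Theta\big(N+\frac{NV}{\varepsilon^2}+\frac{N^2K}{\varepsilon^2\log K}\big)$ |
| Prefix | a sampled completion | $\Theta\big(\frac{N^2K}{\varepsilon^2\log K}\big)$ |
| Subcube | a sampled infilling | $O\big(\frac{N^2}{\varepsilon^2}\big(\frac{K}{\log(NK)}+\sqrt K\big)\big)$, tight up to $\log^2\frac N\varepsilon$ |

*An unbiased estimator with sublinear cost.* We construct an unbiased estimator of the entropy of a distribution on $K$ symbols. Its expected sample size times its second moment is $O(K/\log K)$, compared with $\Theta(K\log^2K)$ for the waiting-time estimator.

*Matching lower bounds.* We prove the prediction of Example 1 against all adaptive algorithms, even for models whose log-likelihood has variance $O(N)$.

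*A separation between infilling and completion.* Subcube queries are strictly stronger than prefix queries when $K$ grows and $N$ is superpolynomial in $K$. For $N\ge e^{\sqrt K}$, the dependence on the vocabulary falls from $K/\log K$ to $\sqrt K$.

Section 2 reviews the literature, and Section 3 defines the problem. Section 4 gives the variance bounds behind the estimators of Section 5. Section 6 states the lower bounds, and Section 7 concludes. All proofs are in the appendices.

## 2. Literature review

**Entropy of one distribution.** The optimal sample size is due to Valiant and Valiant (2011), Jiao et al. (2015) and Wu and Yang (2016). Our hard instances use moment matching and the size-biasing step of Wu and Yang. We combine these with stick-breaking to obtain exactly normalized distributions. Our base estimator starts from the series of Zhang (2012) and extrapolates its tail in the spirit of Orlitsky et al. (2016).

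**Unbiased and multilevel estimation.** No estimator with a fixed sample size is unbiased for entropy (Paninski 2003). Montgomery-Smith and Schürmann (2014) avoid this obstacle with waiting times. Aliakbarpour et al. (2022) group waiting times by scale to reduce variance, at a cost that remains linear in $K$. We use multilevel Monte Carlo (Giles 2008), its randomized form (Rhee and Glynn 2015), and the antithetic differences of Blanchet and Glynn (2015). Our contribution here is a sequence of levels that loses no logarithmic factor.

**Conditional and autoregressive access.** Bhattacharyya and Chakraborty (2018) and Adar et al. (2024) study testing with subcube and prefix queries. Blanca et al. (2023) estimate the divergence from a known reference through the chain rule. Price et al. (2026) estimate total variation distance between autoregressive models. Caferov et al. (2015) show that $\Theta(N^2\log^2K/\varepsilon^2)$ queries are optimal for entropy in a different model, where a query returns a full sample or the probability of a full string.

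**Martingales and pinning.** Radvand et al. (2025) write the difference between log-perplexity and average conditional entropy as an average of martingale differences of scale $\log K$. Lemma 1 is the second-moment form of their observation. Our subcube estimator uses the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

## 3. Problem Setup and Notation

Logarithms are natural, and $[K]=\{1,\dots,K\}$ with $K\ge2$. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $\|Z\|=(\mathbb EZ^2)^{1/2}$.

**Text generation.** A model is a distribution $p$ on $[K]^N$. For $\mathbf Y\sim p$, let $p_n$ be the conditional law of $Y_n$ given the earlier tokens. The entropy and the varentropy are
$$H(p)=\mathbb E[-\log p(\mathbf Y)],\qquad V(p)=\operatorname{Var}(\log p(\mathbf Y)).$$

**Access.** We consider four kinds of queries.

- A *logit* query takes a prefix and returns the next-token distribution.
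- A *token* query returns one sample from that distribution.
- A *prefix* query returns a full sample from $p$ conditioned on a prefix.
- A *subcube* query fixes the values at any set of positions and returns a full conditional sample.

Conditioning on an event of probability zero returns an error symbol.

**Query complexity.** An algorithm succeeds on $p$ if its output is within $\varepsilon$ of $H(p)$ with probability at least $2/3$. Let $Q_{\rm logit}$, $Q_{\rm token}$ and $Q_{\rm prefix}$ be the smallest query budgets with which an adaptive algorithm succeeds on every $p$ with $V(p)\le V$. Let $Q_{\rm sub}$ be the corresponding budget for subcube queries over all models. Write $\delta=\varepsilon/N$ for the accuracy per token.

**Assumption 1.** For a small universal constant $\delta_0$ and a large universal constant $C_0$,
$$2^{-N/10}\le\delta\le\delta_0,\qquad C_0N\le V\le N^2\log^2K.$$

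**Remark 1.** The upper bounds need only $\delta\le1$. The first condition forces $N$ to exceed a large constant. For any distribution $q$ on $[K]$ and $Y\sim q$,
$$\mathbb P\{-\log q(Y)>\log K+t\}\le e^{-t},\quad\text{and hence}\quad \|\log q(Y)\|\le\log K+\sqrt2. \tag{1}$$
The same tail bound for $p$ gives $\sqrt{V(p)}\le\frac12N\log K+\sqrt2$. So the choice $V=N^2\log^2K$ covers all models.

## 4. Variance bounds

Let $A(\mathbf Y)=\sum_{n=1}^NH(p_n)$. The chain rule gives $\mathbb EA=H(p)$. Estimating this mean involves two sources of error: the choice of text, and the estimation of each $H(p_n)$ from samples. Lemma 1 controls the first, and Theorem 1 controls the second.

**Lemma 1.** $\operatorname{Var}(A)\lesssim V(p)+N\log^2K$.

**Theorem 1.** *There is a number $\Lambda=\Lambda(K)$, with $1\le\Lambda\lesssim K^{1/10}$, for which the following hold.*

*(a) There is a procedure that, given i.i.d. samples from any $q$ on $[K]$, returns $W$ with*
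$$\mathbb EW=H(q),\qquad \mathbb EW^2\lesssim\Lambda,\qquad \mathbb E[\text{samples}]\lesssim\frac{K}{\Lambda\log K}.$$

*(b) There is a procedure that, given subcube queries to any $p$, returns $W$ with*
$$\mathbb EW=\frac{H(p)}N,\qquad \mathbb EW^2\lesssim\Lambda,\qquad \mathbb E[\text{queries}]\lesssim\frac1\Lambda\Big(\frac K{\log(NK)}+\sqrt K\Big).$$

*Proof.* Appendix A proves both results.

Because $W$ is unbiased, averaging it over prefixes reduces the whole error. The final cost is then governed by the product of the last two bounds, in which $\Lambda$ cancels.

Part (b) gains from a feature of infilling. One subcube query samples all free positions at once, and after conditioning on a random set these positions are nearly pairwise independent. Averaging over them lets us use an estimator with much larger variance and smaller bias.

## 5. Estimators

**Proposition 1.** *For every $\delta\le1$,*
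$$Q_{\rm logit}\lesssim N+\frac{NV}{\varepsilon^2},\qquad Q_{\rm token}\lesssim N+\frac{NV}{\varepsilon^2}+\frac{K}{\delta^2\log K},$$
$$Q_{\rm prefix}\lesssim\frac K{\delta^2\log K},\qquad Q_{\rm sub}\lesssim\frac1{\delta^2}\Big(\frac K{\log(NK)}+\sqrt K\Big).$$

**Corollary 1.** *Let $\bar p$ be a known model whose next-token probabilities are all at least $b$. Then $D_{\rm KL}(p\|\bar p)$ can be estimated within $\varepsilon$, with probability at least $2/3$, from*
$$O\Big(\frac{N^2}{\varepsilon^2}\Big(\frac K{\log K}+\log^2\frac1b\Big)\Big)$$
*prefix queries.*

*Proof.* Appendix B proves both results.

**Managerial implications.** An auditor chooses an interface and an accuracy. When $V$ is of order $N$ and $\varepsilon\le\sqrt N$, access to probabilities saves a factor of order $K/\log K$ over sampled tokens. When nothing is known about $V$ and $N\ge K/\log^3K$, it saves only a constant factor, because generating the texts dominates the cost. The next section shows that no better algorithm can change these comparisons.

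## 6. Lower Bounds

**Theorem 2.** *Under Assumption 1:*

*(a)* $\displaystyle Q_{\rm prefix}\gtrsim \frac K{\delta^2\log K}$.

*(b)* $\displaystyle Q_{\rm logit}\gtrsim N+\frac{NV}{\varepsilon^2}$.

*(c)* $\displaystyle Q_{\rm sub}\gtrsim\frac{\log^2K}{\delta^2}+\frac1{\delta^2\log^2(1/\delta)}\Big(\frac K{\log(NK)}+\sqrt K\Big)$.

*Proof.* See Appendix C.

A token query can be simulated by one prefix query or by one logit query. Parts (a) and (b) therefore both apply to $Q_{\rm token}$, which completes the first three rows of the table. Part (c) matches Proposition 1 up to a constant whenever $K$ or $\delta$ is fixed. Taking $\bar p$ uniform shows that the first term of Corollary 1 is necessary.

## 7. Conclusion

We determined the query complexity of entropy estimation, up to universal constants, for logit, token and prefix access. Under sampling access, the vocabulary size multiplies $N^2/\varepsilon^2$, and the logarithmic saving known for a single distribution survives. Infilling gives a further saving on long sequences.

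For subcube queries, a factor $\log^2(1/\delta)$ remains between our bounds when $K$ and $1/\delta$ both grow. We have not optimized the constants or evaluated the estimators empirically.

# Appendices

Appendix A proves the variance bounds, Appendix B the upper bounds, and Appendix C the lower bounds.

## A. Variance bound proofs

After proving Lemma 1, we construct a biased estimator with a free degree parameter (Lemma 2). We then remove its bias with a random telescoping sum. The two parts of Theorem 1 use different degrees.

### A.1 Prerequisites from the literature

**Laguerre polynomials** (Szegő 1975). Let $\mathcal L_j(y)=\sum_{i=0}^j\binom ji(-y)^i/i!$. For $y\ge0$ and $0\le\omega<1$,
$$\sum_{j\ge0}\omega^j\mathcal L_j(y)=\frac{e^{-y\omega/(1-\omega)}}{1-\omega},\qquad|\mathcal L_j(y)|\le e^{y/2},\qquad\mathcal L_j'=-\sum_{i<j}\mathcal L_i.$$
Thus $\ell_j(x)=e^{-x}\mathcal L_j(2x)$ satisfies $\ell_j(0)=1$, $|\ell_j|\le1$ and $|\ell_j'|\le2j+1$ on $[0,\infty)$.

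**Empirical divergence** (Agrawal 2020). If $\hat q$ is the empirical law of $T$ samples from $q$ on $[K]$, then $\mathbb E\exp(\lambda TD_{\rm KL}(\hat q\|q))\le(1-\lambda)^{-(K-1)}$ for $0\le\lambda<1$. Taking $\lambda=1/2$ and integrating the resulting tail bound gives
$$\|D_{\rm KL}(\hat q\|q)\|\lesssim K/T. \tag{2}$$

### A.2 Proof of Lemma 1

We have $-\log p(\mathbf Y)-A=\sum_n\big(-\log p_n(Y_n)-H(p_n)\big)$. The summands are martingale differences. By (1), each has second moment at most $(\log K+\sqrt2)^2$. Hence
$$\sqrt{\operatorname{Var}A}\le\sqrt{V(p)}+\sqrt N(\log K+\sqrt2).\qquad\blacksquare$$

### A.3 A biased estimator

**Lemma 2.** *For integers $1\le r\le T$, put $\kappa=K/(rT)$. There is a randomized estimator $\hat H_{T,r}$, using $11T$ samples, such that for every $q$ on $[K]$,*
$$|\mathbb E\hat H_{T,r}-H(q)|\lesssim\min\{\kappa,\kappa^{1/5}\}+\frac1T,$$
$$\sqrt{\operatorname{Var}\hat H_{T,r}}\lesssim\frac{\log(eT)}{\sqrt T}+\frac{3^r\sqrt K}T,\qquad|\hat H_{T,r}|\lesssim3^r\log(eT).$$

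*Proof.* Let $U_t=\sum_aq_a(1-q_a)^t$, so that $H(q)=\sum_{t\ge1}U_t/t$. We estimate the terms $t<T$ without bias and approximate the rest.

*Step 1: the head.* Take $T$ samples. For each $t<T$, form $\lfloor T/(t+1)\rfloor$ disjoint groups of $t+1$ of them. Let $\hat U_t$ be the average, over groups, of the fraction of samples that occur exactly once in their group. Then $\mathbb E\hat U_t=U_t$.

Changing one sample changes a group's number of singletons by at most two. The Efron–Stein inequality therefore gives $\operatorname{Var}\hat U_t\le4/T$. So $\sum_{t<T}\hat U_t/t$ lies in $[0,\log(eT)]$ and has standard deviation at most $2\log(eT)/\sqrt T$.

*Step 2: the tail as an integral.* Define
$$\psi(x)=\int_1^\infty\frac{xe^{-xu}}u\,du=e^{-x}-\int_1^\infty\frac{e^{-xu}}{u^2}\,du.$$
For $v\in(0,1]$, put $\Sigma(v)=v\sum_{t\ge T}e^{-vt}/t$. Comparison with the integral gives $0\le\Sigma(v)-\psi(Tv)/T\le v/T$. Since $0\le e^{-vt}-(1-v)^t\le tv^2e^{-vt}$, we also have
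$$0\le\Sigma(v)-v\sum_{t\ge T}\frac{(1-v)^t}t\le2v^2e^{-vT}\le\frac vT.$$
Summing over $v=q_a$ gives
$$\Big|\sum_{t\ge T}\frac{U_t}t-\frac1T\sum_a\psi(Tq_a)\Big|\le\frac1T. \tag{3}$$

*Step 3: estimating $\psi$.* With $\omega=(u-1)/(u+1)$, the generating function gives $e^{-xu}=(1-\omega)\sum_j\omega^j\ell_j(x)$. Hence
$$\psi(x)=e^{-x}-\sum_{j\ge0}c_j\ell_j(x),\qquad c_j=\int_1^\infty(1-\omega)\omega^j\,\frac{du}{u^2}.$$
The $c_j$ are nonnegative and sum to one. The bounds $1-\omega\le2/u$ and $\omega\le e^{-2/u}$ give $c_j\le1/(2j^2)$ for $j\ge1$. Define
$$f(z)=\mathbf 1\{z=0\}-\sum_{j\ge0}c_j\binom{\min(j,r)}z(-2)^z.$$
Then $f(0)=0$ and $|f|\le3^r$. If $Z\sim\mathrm{Poisson}(x)$, then $\mathbb E\big[\binom jZ(-2)^Z\big]=\ell_j(x)$. Therefore
$$|\mathbb Ef(Z)-\psi(x)|\le\sum_{j>r}c_j|\ell_j(x)-\ell_r(x)|\le\sum_{j>r}\frac{\min\{1,2jx\}}{j^2}\lesssim\min\Big\{\frac1r,\frac{x^{4/5}}{r^{1/5}}\Big\}. \tag{4}$$

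*Step 4: the tail estimator.* Draw $Z_+\sim\mathrm{Poisson}(T)$ fresh samples. Their counts $Z_a\sim\mathrm{Poisson}(Tq_a)$ are independent. Put $B=T^{-1}\sum_af(Z_a)$, so that $\operatorname{Var}B\le9^rK/T^2$. By (3), (4) and $\sum_aq_a^{4/5}\le K^{1/5}$, the bias of $B$ for the tail has the stated order.

To fix the sample size, we use $B\mathbf 1\{Z_+\le10T\}$ instead. We have $|B|\le3^rZ_+/T$ and $\mathbb P\{Z_+>10T\}\le e^{-14T}$. By Cauchy–Schwarz, the change has $L^2$ norm $O(3^Te^{-3.5T})=O(1/T)$. The truncated estimator is bounded by $10\cdot3^r$. Adding it to the head gives $\hat H_{T,r}$. $\blacksquare$

### A.4 Proof of Theorem 1, part (a)

We first describe the levels for a general integer $r\ge1$.

Let $s$ be the smallest power of two with $s\ge K/r+\sqrt K$, and let $m=\lfloor(\log_2K)/10\rfloor$. For integers $j\ge-m$, put
$$T_j=2^js,\qquad a_j=2^{-j/2-|j|/10}.$$
Let $J$ be the smallest $j\ge1$ with $T_j\ge K^2$. For $-m\le j\le J$,
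$$T_j\lesssim K^2,\qquad2^{|j|}\lesssim K^{3/2},\qquad a_j\gtrsim K^{-0.9},\qquad\frac{\log(eT_j)}{\sqrt{T_j}}\lesssim a_j. \tag{5}$$
The last bound uses $s\ge\sqrt K$ and $K^{-1/4}\log K\lesssim K^{-0.15}$.

*Levels below $J$.* Let $E_j=\hat H_{T_j,\min(r,T_j)}$. Its parameter $\kappa$ is at most $\max\{2^{-j},4^{-j}\}$. Use $\kappa$ in Lemma 2 when $j\ge0$, and $\kappa^{1/5}$ when $j<0$. This gives
$$|\mathbb EE_j-H(q)|\lesssim a_j\qquad(-m\le j<J). \tag{6}$$

*Levels from $J$ on.* Let $E_j$ be the entropy of the empirical law $\hat q$ of $T_j$ samples. It satisfies
$$E_j=-\frac1{T_j}\sum_{i=1}^{T_j}\log q(Y_i)-D_{\rm KL}(\hat q\|q). \tag{7}$$
By (1), (2) and (5), $\|E_J-H(q)\|\lesssim(\log K)/K\lesssim a_J$. Also $\mathbb EE_j\to H(q)$.

*Differences.* Put $\Delta_{-m}=E_{-m}$. For $-m<j\le J$, put $\Delta_j=E_j-E_{j-1}$, computed on fresh samples. For $j>J$, put
$$\Delta_j=E_j-\tfrac12(E_{j-1}'+E_{j-1}''),$$
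where the last two estimators use the two halves of the sample for $E_j$. The first term of (7) cancels in this difference. By (2),
$$\|\Delta_j\|\lesssim K/T_j\le2^{J-j}/K\lesssim a_j\qquad(j>J).$$
Each $\Delta_j$ uses $O(T_j)$ samples, and $\sum_j\mathbb E\Delta_j=H(q)$.

Now choose $r=\lceil(\log K)/5\rceil$. Then $s\lesssim K/\log K$ and $3^r\le3K^{0.22}$. Since $2^m\le K^{0.1}$,
$$\frac{3^r\sqrt K}{T_j}\le3rK^{-0.28}2^{-j}\lesssim a_j.$$
Lemma 2, (5) and (6) therefore give
$$\|E_j-H(q)\|\lesssim a_j\qquad(-m\le j<J). \tag{8}$$
Moreover $H(q)\le\log K\lesssim a_{-m}$. Hence $\|\Delta_j\|\lesssim a_j$ for every $j\ge-m$.

*Random level.* Let $\Lambda=\sum_{j\ge-m}2^{-j-|j|/10}$, so that $1\le\Lambda\lesssim K^{1/10}$. Draw $j$ with probability $\pi_j=2^{-j-|j|/10}/\Lambda$, and return $W=\Delta_j/\pi_j$. Then $\mathbb EW=H(q)$, and
$$\mathbb EW^2\lesssim\sum_j\frac{a_j^2}{\pi_j}=\Lambda\sum_j2^{-|j|/10}\lesssim\Lambda,\qquad\mathbb E[\text{samples}]\lesssim\sum_j\pi_jT_j\lesssim\frac s\Lambda.\qquad\blacksquare$$

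### A.5 Proof of Theorem 1, part (b)

If $N<K^{10}$, draw a text and a uniform position $n$, and apply part (a) to $p_n$. This suffices because $\log(NK)\le11\log K$.

Suppose $N\ge K^{10}$. Draw $k$ uniformly from $\{0,\dots,N-1\}$, a uniform set $S$ of $k$ positions, and $\mathbf Y\sim p$. Call $\mathcal C=(S,\mathbf Y_S)$ the context. For $i\notin S$, let $q^i$ be the conditional law of $Y_i$ given $\mathcal C$, and put
$$g(\mathcal C)=\frac1{N-k}\sum_{i\notin S}H(q^i).$$
The chain rule in a uniformly random order gives $\mathbb Eg(\mathcal C)=H(p)/N$.

Run the construction of A.4 with $r=\lceil(\log N)/20\rceil$, so that $s\lesssim K/\log(NK)+\sqrt K$. Each sample is now one subcube query conditioned on $\mathcal C$. Apply every estimator to each free position, with independent internal randomness, and average over the positions.

The bias bound (6) and the bounds for levels $j\ge J$ pass to these averages, with $g(\mathcal C)$ in place of $H(q)$. It remains to prove (8), where the norm now also averages over $\mathcal C$.

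Let $h_k$ be the average of $H(Y_i\mid\mathbf Y_S)$ over sets $S$ of size $k$ and positions $i\notin S$. For $k\le N-2$, the average of $I(Y_i;Y_{i'}\mid\mathbf Y_S)$ over such sets and distinct free positions equals $h_k-h_{k+1}$. These differences sum to at most $\log K$.

Fix $j<J$, and let $\mu\lesssim3^r\log K$ bound the estimator at one position. Suppose two positions have mutual information $I$ given the realized context. By Pinsker's inequality, their estimates have conditional covariance at most $2\mu^2\sqrt{11T_jI/2}$. Averaging, and using Jensen's inequality,
$$\mathbb E\operatorname{Var}(E_j\mid\mathcal C)\lesssim\mu^2\Big(\mathbb E\frac1{N-k}+\sqrt{\frac{T_j\log K}N}\Big)\lesssim K^2N^{-0.39}\le K^{-1.9}\lesssim a_j^2.$$
Here we used $9^r\le9N^{0.11}$, $\mathbb E[1/(N-k)]\le\log(eN)/N$, and (5). Together with (6), this proves (8). The rest of A.4 is unchanged, apart from one query to draw $\mathbf Y$. $\blacksquare$

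## B. Estimator proofs

**Proof of Proposition 1.** In each case we construct an unbiased estimate with variance at most $\varepsilon^2/10$, and we stop if it uses more than ten times its expected query bound. Chebyshev's and Markov's inequalities then give success probability at least $0.8$. Let $M=\lceil C\Lambda/\delta^2\rceil$ for a sufficiently large constant $C$.

*Logit queries.* Generate $\lceil10V/\varepsilon^2\rceil$ texts, and at least one, at $N$ queries each. Average $-\log p(\mathbf Y)$.

*Prefix queries.* Draw a text and a uniform position $n$, and apply Theorem 1(a) to $p_n$. Repeat $M$ times, and return $N$ times the average.

*Subcube queries.* Return $N$ times the average of $M$ independent runs of Theorem 1(b).

*Token queries.* Generate $M_1=\lceil C(V+N\log^2K)/\varepsilon^2\rceil$ texts. Then, $M$ times, choose one of these texts and a position uniformly, and apply Theorem 1(a) there. Return $N$ times the average.

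Given the texts, this estimate has mean equal to their average value of $A$, and variance $O(N^2\Lambda/M)$. By Lemma 1, its total variance is at most $\varepsilon^2/10$. The expected cost is $NM_1+O(K/(\delta^2\log K))$. This has the stated order because $\log^2K\lesssim K/\log K$. $\blacksquare$

**Proof of Corollary 1.** We have $D_{\rm KL}(p\|\bar p)=\mathbb E[-\log\bar p(\mathbf Y)]-H(p)$. The random variable in the first term lies in $[0,N\log(1/b)]$. So $O(\log^2(1/b)/\delta^2)$ texts estimate its mean within $\varepsilon/2$ with probability $0.9$. Estimate $H(p)$ within $\varepsilon/2$ as above. $\blacksquare$

## C. Lower bound proofs

Each hard model contains many hidden bits, called *types*, and its entropy reveals their common bias. Lemma 3 reduces a lower bound to counting how many types a simulator must read. Lemma 4 hides a type in a next-token distribution. Lemma 5 limits how many prefixes can be sampled repeatedly by completions.

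### C.1 Reduction to estimating a bias

**Lemma 3.** *Let $0<\eta\le1/4$ and $\sigma\in\{-1,1\}$. Suppose a random model $p$ is built from finitely many independent $\mathrm{Bernoulli}(1/2+\sigma\eta)$ types and from further randomness that does not depend on $\sigma$. Assume:*

1. *The two values of $\mathbb E_\sigma H(p)$ differ by at least $5\varepsilon$.*
2. *For each $\sigma$, $\operatorname{Var}_\sigma H(p)\le\varepsilon^2/100$, and $p$ lies in the required class with probability at least $0.99$.*
3. *Any $Q$ adaptive queries can be simulated, without knowing $\sigma$, by reading at most $Q/t$ types in expectation.*

*Then every algorithm that succeeds on the class has $Q\gtrsim t/\eta^2$.*

*Proof.* Choose the sign whose mean entropy is nearest to the estimate. This recovers $\sigma$ with probability at least $0.98\cdot2/3>0.6$. By Pinsker's inequality, the simulator's transcripts under the two signs have divergence at least $0.08$. By the chain rule, each type read contributes at most $16\eta^2$ to that divergence. $\blacksquare$

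### C.2 Hiding a type

**Lemma 4.** *Let $r\ge5$ and $G\ge1$ be integers, put $D=144r^2$, and suppose $2DG\le K$. There are permutation-invariant priors $\Pi_0,\Pi_1$ on fully supported distributions $q$ on $[K]$ with the following properties.*

1. *$\mathbb E_{\Pi_1}H(q)-\mathbb E_{\Pi_0}H(q)\ge1/10$.*
2. *Under both priors, $\mathbb E\sum_aq_a\log^2(DGq_a)\lesssim1$.*
3. *If $G\ge2$, then $\max_aq_a\le3/4$.*
4. *The two mixture laws of $s$ samples coincide if $s\le r$. Their total variation distance is at most $G2^{-r}$ if $s\le Gr/6$.*

*Proof. Step 1: matching moments.* Let $\rho=1-1/(6r)$ and $\beta=(12r-1)^{-2}$. For $x\in[-\pi,\pi]$, put
$$z(x)=\frac{1-2\rho\cos x+\rho^2}{(1+\rho)^2}\in[\beta,1].$$
Let $F(x)=\sum_{|j|<r}(1-|j|/r)e^{ijx}$ be the Fejér kernel. Let $\nu_1$ and $\nu_0$ have densities $F(x)(1\pm\cos2rx)/(2\pi)$, with the plus sign for $\nu_1$.

All frequencies of $F(x)\cos2rx$ exceed $r$ in absolute value. Thus $\nu_0$ and $\nu_1$ are probability measures under which $z$ has the same first $r$ moments. Since $\log z(x)=\text{const}-2\sum_{j\ge1}\rho^j\cos(jx)/j$,
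$$\mathbb E_{\nu_0}\log z-\mathbb E_{\nu_1}\log z=2\sum_{|j|<r}\Big(1-\frac{|j|}r\Big)\frac{\rho^{2r+j}}{2r+j}\ge\frac23\rho^{3r}\ge\frac13.$$

Given $x\sim\nu_\theta$, set $\zeta=z(x)$ with probability $\beta/z(x)$, and $\zeta=0$ otherwise. Then $\mathbb E\zeta=\beta$, and the first $r+1$ moments of $\zeta$ do not depend on $\theta$. The mean of $-\zeta\log\zeta$ is larger for $\theta=1$ by at least $\beta/3$. In the expansion
$$-(1-\zeta)\log(1-\zeta)=\zeta-\sum_{i\ge2}\frac{\zeta^i}{i(i-1)},$$
the terms with $i\ge r+2$ sum to at most $\zeta/(r+1)\le\zeta/6$. So the binary entropy $h$ satisfies $\mathbb E_1h(\zeta)-\mathbb E_0h(\zeta)\ge\beta/6$.

*Step 2: stick-breaking.* Take independent copies $\zeta_1,\dots,\zeta_D$. Give symbol $a\le D$ the mass $w_a=\zeta_a\prod_{b<a}(1-\zeta_b)$. Spread the remaining mass evenly over $D$ further symbols. By the chain rule,
$$\mathbb E_\theta H(w)=\frac{1-(1-\beta)^D}\beta\,\mathbb E_\theta h(\zeta)+(1-\beta)^D\log D.$$
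Since $D\beta\ge1$, the entropy gap is at least $(1-e^{-1})/6>1/10$.

Next we bound $\mathbb E\sum_aw_a\log^2(Dw_a)$. Symbols with $Dw_a<e^{-t}$ have total mass at most $2e^{-t}$, so those with $Dw_a\le1$ contribute $O(1)$. The other symbols have $a\le D$ and $w_a\le\zeta_a$, so they contribute at most $\mathbb E_{\nu_\theta}\log^2(Dz)$. This is $O(1)$ because
$$1\le Dz(x)\le2(1+36r^2x^2),\qquad F(x)\le\min\{r,\pi^2/(rx^2)\}.$$

*Step 3: independent groups.* Place $G$ independent copies of $w$ on disjoint groups of symbols, giving each group mass $1/G$. This gives properties 1 and 2, and $\max_aq_a\le1/G$.

The probability of any sequence of at most $r$ samples from $w$ has degree at most $r$ in each $\zeta_a$. Its mean therefore does not depend on $\theta$. So the two sample laws can be coupled to agree unless some group receives more than $r$ samples. This is impossible when $s\le r$. When $s\le Gr/6$, it has probability at most
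$$G\binom s{r+1}G^{-r-1}\le G(e/6)^{r+1}\le G2^{-r}.$$

Finally, mix $q$ with a sufficiently small multiple of the uniform distribution, and apply a uniformly random permutation of $[K]$. Properties 1–3 hold by uniform continuity, and property 4 holds by data processing. $\blacksquare$

### C.3 Counting repeated visits

A prefix query *visits* each prefix at which it draws a next token. Let $n_u$ be the total number of visits to $u$.

**Lemma 5.** *Suppose $p$ has full support and all its next-token probabilities are at most $3/4$. For any $Q$ adaptive prefix queries and any integer $s\ge1$,*
$$\mathbb E\,\#\{u:n_u>s\}\le\frac{8Q}{s+1}.$$

*Proof.* Let $n_{u,a}$ count the visits to $u$ that drew $a$. Define $\phi(i)=\sum_{j=0}^{i-1}(1-j/s)_+$ and
$$\Phi=\sum_{|u|<N}\Big(\sum_a\phi(n_{u,a})-\phi(n_u)\Big).$$
When $|ua|<N$, we have $n_{ua}\ge n_{u,a}$. Since $\phi$ is nondecreasing and $\phi(i)\le i$, telescoping gives
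$$\Phi\le\sum_{|u|=N-1}\sum_an_{u,a}\le Q.$$

Consider a visit to $u$ after $i$ earlier visits, of which $i_a$ drew $a$. If it draws $a$, then $\Phi$ increases by $(1-i_a/s)_+-(1-i/s)_+\ge0$. For $i\le s$ this equals $(i-i_a)/s$, whose conditional mean is at least $i/(4s)$.

A prefix with more than $s$ visits therefore contributes at least $\sum_{i=1}^si/(4s)=(s+1)/8$ to the sum of the conditional means. That sum has expectation $\mathbb E\Phi\le Q$. $\blacksquare$

### C.4 Proof of Theorem 2, part (a)

*Priors.* If $K$ exceeds a large constant, apply Lemma 4 with
$$r=\lceil2\log_2K\rceil,\qquad G=\lfloor K/(288r^2)\rfloor,\qquad s=\lfloor Gr/6\rfloor.$$
Then $G\ge2$ and $s\gtrsim K/\log K$. The two laws of $s$ samples have total variation distance $\tau\le1/K\le1/s$.

For bounded $K$, let $\Pi_1$ be concentrated on the uniform distribution. Let $\Pi_0$ be the law of the equal mixture of the uniform distribution and a uniformly random point mass. The entropy gap is at least $1/8$ by Pinsker's inequality. All probabilities are at most $3/4$, and their logarithms are bounded. Take $s=1$ and $\tau=0$.

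*Model.* Let $\eta=50\delta$. The first $\lfloor N/2\rfloor$ tokens are independent and uniform. Every prefix $u$ with $\lfloor N/2\rfloor\le|u|<N$ has its own type $\theta_u$ and an independent next-token law $q_u\sim\Pi_{\theta_u}$.

Averaged over the model, the log-probabilities of the remaining tokens are i.i.d., because a text never revisits a prefix. Their variance is $O(1)$ by property 2. The two mean entropies differ by at least $(N/2)(2\eta)/10=5\varepsilon$.

The law of total variance gives $\mathbb EV(p)\lesssim N$. So $V(p)\le V$ with probability at least $0.99$ when $C_0$ is large.

Up to an additive constant, $H(p)$ is the average of $K^{\lfloor N/2\rfloor}$ independent subtree entropies, each with variance $O(N)$. Hence $\operatorname{Var}H(p)\le\varepsilon^2/100$ under Assumption 1.

*Simulation.* The first sample at a prefix is uniform under both priors, so generating it requires no type. By permutation invariance, given that sample, the two laws of the next $s-1$ samples are at total variation distance exactly $\tau$.

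At the second visit, toss a fresh coin. With probability $1-\tau$, generate those $s-1$ samples from the common part of the two laws. Otherwise, read $\theta_u$ and use the corresponding residual law. At visit $s+1$, read $\theta_u$ if it is still unread, and continue from the correct conditional law.

This simulation is exact. By Lemma 5, the expected number of types read is at most
$$\tau\,\mathbb E\#\{u:n_u>1\}+\mathbb E\#\{u:n_u>s\}\le4\tau Q+\frac{8Q}{s+1}\le\frac{12Q}s.$$
Lemma 3 gives $Q\gtrsim s/\delta^2$. $\blacksquare$

### C.5 Proof of Theorem 2, part (b)

Let $L=\lfloor N/3\rfloor$. The first $L$ tokens form a uniform string $x\in[K]^L$. Each $x$ has a type $\theta_x$ and an independent, uniformly random binary password of length $L$. The next $L$ tokens are that password.

If $\theta_x=0$, the rest of the text is fixed. If $\theta_x=1$, it is uniform on a fixed set of $2^k$ strings, where $k=\lfloor\sqrt V/3\rfloor$. Such a set exists because $V\le N^2\log^2K$. With $\gamma=k\log2$,
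$$H(p)=L\log K+\gamma K^{-L}\sum_x\theta_x,\qquad V(p)\le\gamma^2/4\le V.$$

To simulate a logit query, compare it with the relevant password from left to right. Disclose the password through the first mismatch. If there is no mismatch, disclose it through the next position, if any. Read $\theta_x$ only when its whole password has been disclosed. This information determines the answer.

Each undisclosed bit matches a guess with probability at most $1/2$. So a query discloses at most two new bits in expectation, and the expected number of types read is at most $2Q/L$.

Suppose $\varepsilon\le\gamma/12$, and take $\eta=3\varepsilon/\gamma$. The mean entropies differ by $6\varepsilon$. Under Assumption 1, $\operatorname{Var}H(p)\le\gamma^2/(4K^L)\le\varepsilon^2/100$. Lemma 3 gives $Q\gtrsim L/\eta^2\gtrsim NV/\varepsilon^2$.

If instead $\varepsilon>\gamma/12$, then $NV/\varepsilon^2\lesssim N$. It therefore remains to prove $Q\gtrsim N$.

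For this, give all strings $x$ the same type, and let the type-one tail be uniform on all of $[K]^{N-2L}$. Both models have varentropy zero, and their entropies differ by more than $2\varepsilon$. Their answers agree until some password is fully disclosed, which has probability at most $2Q/L$. Distinguishing them requires this probability to be at least $1/3$, so $Q\ge L/6$. $\blacksquare$

### C.6 Proof of Theorem 2, part (c)

**The first term.** Let the first token be a $\mathrm{Bernoulli}(1/2\pm\eta)$ bit, with $\eta=2\delta/\log K$. The rest of the text is fixed if the bit is zero, and uniform if it is one. The two entropies differ by $2\eta(N-1)\log K>2\varepsilon$.

The two models have the same support, and their likelihood ratio is $1+O(\eta)$. This remains true after any conditioning. Each query thus contributes divergence $O(\eta^2)$, so $Q\gtrsim\log^2K/\delta^2$. This proves all of part (c) when $K$ is bounded.

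**The second term.** We use a model in which fixing enough positions to affect the probability of a hidden variable also identifies which hidden distribution generated it.

Let $K'=\lfloor K/2\rfloor$, and identify part of the vocabulary with $\{0,1\}\times\mathbb Z_{K'}$. Put $d=\lceil3\log_2(1/\delta)\rceil\le N$. Divide the text into $B=\lfloor N/d\rfloor$ blocks of length $d$, and fix any leftover positions.

Each $x\in\{0,1\}^d$ has a type $\theta_x$. Given the types, draw independent distributions $q_{x,1},\dots,q_{x,B}\sim\Pi_{\theta_x}$ on $\mathbb Z_{K'}$. The parameters of Lemma 4 are chosen below. A text is generated as follows.

1. Draw $x$ uniformly.
2. Draw $Z_j\sim q_{x,j}$ independently for each block $j$.
3. Draw $(v_{j,1},\dots,v_{j,d})$ uniformly subject to $\sum_iv_{j,i}=Z_j$ in $\mathbb Z_{K'}$.
4. Put $(x_i,v_{j,i})$ at position $i$ of block $j$.

*Entropy.* We have
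$$H(p)=d\log2+B(d-1)\log K'+2^{-d}\sum_x\sum_{j=1}^BH(q_{x,j}).$$
Take $\eta=25\varepsilon/B\le50d\delta$, which is at most $1/4$ for small $\delta_0$. The mean entropies differ by at least $5\varepsilon$. By property 2, $\operatorname{Var}H(p)\lesssim B^22^{-d}\le\delta\varepsilon^2$, which is at most $\varepsilon^2/100$ for small $\delta_0$.

*Answering a query.* All the $q_{x,j}$ have full support. Whether a query has probability zero therefore does not depend on the hidden distributions. Consider a query of positive probability.

If it fixes a whole block, it determines $x$. If it fixes no whole block, the fixed values $v_{j,i}$ are uniform and independent of $(x,Z_1,\dots,Z_B)$. In that case $x$ is conditionally uniform among the strings consistent with the fixed bits.

In both cases, given $x$, the sums in the blocks that are not wholly fixed are independent with laws $q_{x,j}$. The query can thus be answered from one fresh draw of $(Z_1,\dots,Z_B)$ at a single $x$, and that $x$ is chosen without reference to the hidden distributions.

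*Simulation.* Suppose the laws of $s$ such draws under the two types have total variation distance $\tau\le1/s$. On the first use of $x$, generate $s$ draws from their common part with probability $1-\tau$. Otherwise, read $\theta_x$ and use the residual law. Read $\theta_x$ in any case at use $s+1$.

The expected number of types read is at most $\tau Q+Q/s\le2Q/s$. Lemma 3 gives
$$Q\gtrsim\frac s{d^2\delta^2}.$$

*Parameters.* First apply Lemma 4 on $K'$ symbols with $r=\lfloor\sqrt{K'/288}\rfloor$ and $G=1$. Taking $s=r$ gives $\tau=0$ and $s\gtrsim\sqrt K$.

Next let $r=\lceil\log_2(NK^2)\rceil$. If $288r^2>K'$, then $K/\log(NK)\lesssim\sqrt K$, and the first choice suffices. Otherwise, take $G=\lfloor K'/(288r^2)\rfloor$ and $s=\lfloor Gr/6\rfloor$. Then $s\gtrsim K/\log(NK)$ and
$$\tau\le BG2^{-r}\le1/K\le1/s.$$
The better of the two choices proves the second term. $\blacksquare$
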